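# Learning by face walks in combinatorial bandit problems with side observations

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online combinatorial optimization in which every played component also reveals the losses of its neighbors in a directed graph, disclosed only after the learner has acted. For actions of size $m$ and graphs of independence number $\alpha$, the best known graph-dependent regret bound for general action sets is $\tilde O(m\sqrt{\alpha T})$. Better bounds have required negatively correlated sampling, which is impossible for perfect matchings and for paths. We show that the regret is controlled by the geometry of the action polytope. Let $\rho(\alpha)$ be the largest number of components used on a face of dimension at most $\alpha$. For every action set, our algorithm has regret $\tilde O(\sqrt{m\rho(\alpha)T})$ with high probability against adaptive adversaries. It runs in polynomial time given a linear optimization oracle, and it needs no knowledge of $\alpha$, $\rho$ or $T$. For perfect matchings in any graph and for common bases of any two matroids, the bound is $\tilde O(m\sqrt T+\sqrt{m\alpha T})$. We prove that it is optimal up to logarithms for all regular instances of these problems, for routing in layered networks, and as a function of $m$ and $\rho$.

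## 1 Introduction

Suppose that every day we assign $m$ news feeds to $m$ readers, one feed each. In the evening we learn that the feeds carried only $\sqrt m$ distinct stories, and that the readers formed $\sqrt m$ groups with identical reactions. The $m^2$ possible pairs thus fall into $m$ classes, and playing one pair reveals the value of its whole class. A well-spread matching sees a constant fraction of the classes. A matching that sends each group to a single story sees only $\sqrt m$ of them. We would like to play matchings of the first kind. However, we must act before the classes are known, and the probability of each pair is already dictated by its past performance.

This is a variant of the example with which Kocák, Neu, Valko and Munos [11] introduced *semi-bandits with side observations*. An action is a set of at most $m$ out of $d$ components. Playing it reveals the losses of these components and of their out-neighbors in a graph chosen by the adversary. The case $m=1$ is the model of Mannor and Shamir [14] and Alon et al. [1]. The complete graph gives full information, with regret $\tilde O(m\sqrt T)$ [12]. The empty graph gives semi-bandit feedback, with regret $O(\sqrt{mdT})$ [3].

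Kocák et al. used *implicit exploration* (IX) to obtain regret $\tilde O(m^{3/2}\sqrt{\alpha T})$ without seeing the graphs in advance. Wen [20] improved this to $\tilde O(m\sqrt{\alpha T})$ and showed that some action sets allow nothing better. When every $m$-subset is an action, Wen also found the optimal rate, $\tilde\Theta(m\sqrt T+\sqrt{m\alpha T})$.

That analysis needs negatively correlated sampling, which swap rounding provides for the bases of one matroid [7]. Matchings have no such sampling scheme: in an even cycle, one edge determines the whole perfect matching. Known roundings regain concentration by leaving a fraction of the nodes unmatched [5, 8], whereas our learner must play feasible actions with the right marginals. In the example above, where $\alpha=m$ and $d=m^2$, the known general bounds do not improve on the regret $m^{3/2}\sqrt T$ obtained by discarding the side observations.

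In this paper we replace negative correlation by a property that every action set has to some degree. Let $\mathcal S\subseteq\{0,1\}^d$ be the action set and $P$ its convex hull. The *support* of a face of $P$ is the set of components used by at least one action on that face. The *face profile* of $\mathcal S$ is

$$\rho(k)=\max\{|\operatorname{supp}F| : F\text{ is a face of }P,\ \dim F\le k\},$$

where $P$ counts as a face of itself. A face of dimension $k$ is affinely spanned by $k+1$ actions, so $\rho(k)\le\min\{(k+1)m,d\}$. Our algorithm, Face-IX, has the following regret up to logarithmic factors.

| Action set | Best earlier bound [3, 20] | Face-IX |
|---|---|---|
| Arbitrary | $\sqrt{m\min\{m\alpha,d\}T}$ | $\sqrt{m\rho(\alpha)T}$ |
| Perfect matchings, common bases of two matroids | the same | $m\sqrt T+\sqrt{m\alpha T}$ |
| Paths in an acyclic network with $\nu$ nodes | the same | $\sqrt{m\min\{m\alpha,\nu+\alpha\}T}$ |

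The gain can be as large as $\sqrt m$. For matchings, side observations with $\alpha\le m$ already give the full-information rate $\tilde O(m\sqrt T)$. Section 3 proves the corresponding lower bounds.

The upper bounds rest on one rounding statement. We identify actions with sets, and we assume without loss of generality that every component belongs to some action. We write $N_i$ for the set consisting of $i$ and its in-neighbors, and $x(N)=\sum_{i\in N}x_i$.

**Lemma 1.** *Let $x\in P$, let $J\ge1$ be an integer and let $\gamma=2^{1-J}$. There is a random action $V=\mathrm{Sample}(x,\gamma)$ with $\mathbb E V=x$ such that, for every directed graph on $[d]$,*

$$\sum_{i=1}^d\frac{x_i}{\mathbb P[V\cap N_i\neq\emptyset]+\gamma}\le108\,J^2\rho(\alpha),$$

*where $\alpha$ is the independence number of the graph.*

The law of $V$ depends on neither the graph nor $\alpha$. The proof is in Appendix A.

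## 2 Arbitrary action sets with side observations

Let $m=\max_{v\in\mathcal S}\|v\|_1$. In round $t$, the adversary picks a loss vector $\ell_t\in[0,1]^d$ and a directed graph $G_t$ with independence number $\alpha_t$. Both may depend on everything that happened in earlier rounds. Without seeing either, the learner picks $V_t\in\mathcal S$. It then observes $G_t$, and the loss $\ell_{t,i}$ of every $i$ whose set $N_i$ in $G_t$ meets $V_t$. Let $O_{t,i}$ be the indicator that $\ell_{t,i}$ is observed. The regret is

$$R_T=\max_{v\in\mathcal S}\sum_{t=1}^T\langle V_t-v,\ell_t\rangle .$$

The variance of importance-weighted loss estimates is governed by the sum in Lemma 1. To see why faces enter, consider first a learner that knows the graph, and a graph made of disjoint cliques. In this case the face profile determines the best possible value of the sum on every action set.

**Lemma 2.** *For a partition of $[d]$ into at most $\alpha$ cliques and a point $x\in P$, take the infimum of $\sum_{i:x_i>0}x_i/\mathbb P[V\cap N_i\ne\emptyset]$ over random actions $V$ with mean $x$. The supremum of this value over all such partitions and all $x$ lies between $\rho(\alpha-1)$ and $\rho(\alpha)$.*

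The upper bound comes from moving to a face of dimension at most $\alpha$ while preserving the mass of each clique (Appendix E). An uninformed learner does not know which masses to preserve, and a directed graph need not contain any large clique. We therefore use a random walk that roughly preserves the mass of any fixed set that is heavy enough.

### 2.1 Exploration by walking on faces

For a face $F$, let $U(F)$ be the span of the differences of its points. For $A\subseteq[d]$, let $u_A$ be the restriction of a vector $u$ to $A$, and let $U(F)_A=\{u_A:u\in U(F)\}$.

**Algorithm 1: Walk$(x,\theta)$**, for $x\in P$ and $\theta\in(0,1]$.

1. Set $Y=x$ and $A=\{i:0<x_i<\theta\}$. Call the components in $A$ *active*.
2. While $A\neq\emptyset$:
   - Let $F$ be the smallest face containing $Y$, and let $n=\dim U(F)_A$.
   - Find a nonempty finite family of vectors $u_j\in U(F)$ with $(u_j)_A\ne0$ such that $\Sigma=\sum_j(u_j)_A(u_j)_A^{\mathsf T}$ satisfies
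   $$\Sigma\preceq\frac{|A|}{n}\operatorname{diag}(\Sigma)+\frac{\operatorname{tr}\Sigma}{d^2}\,I.\tag{1}$$
   - Let $[-b_j,a_j]$ be the set of $s$ for which $Y+su_j$ lies in $F$ and has no active coordinate above $\theta$.
   - Draw $j$ with probability proportional to $1/(a_jb_j)$. Move to $Y+a_ju_j$ with probability $b_j/(a_j+b_j)$, and to $Y-b_ju_j$ otherwise.
   - Remove from $A$ every $i$ with $Y_i\in\{0,\theta\}$.
3. Return a random action with mean $Y$.

The procedure $\mathrm{Sample}(x,\gamma)$ draws $\theta$ uniformly from $\{1,\frac12,\dots,\gamma\}$ and returns $\mathrm{Walk}(x,\theta)$.

Steps satisfying (1) are the *sub-isotropic* steps of Bansal and Garg [6] and Bansal [5]. They behave like independent steps up to the factor $|A|/n$. Bansal's rounding theorem assumes that this ratio stays bounded, and its applications drop constraints to ensure this. We keep every constraint. We control only the active coordinates and let the others move as feasibility demands. The ratio is then bounded by the face profile for as long as many components are active.

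**Lemma 3.** *Let $A\neq\emptyset$ be a set of components none of which is constant on the face $F$, and let $n=\dim U(F)_A$. Then $|A|\le\lceil n/k\rceil\rho(k)$ for every $k\ge1$. In particular, $|A|>\rho(k)$ implies $|A|/n\le2\rho(k)/k$.*

The last $\rho(k)$ active components may be perfectly correlated, but together they carry mass at most $\theta\rho(k)$. This leads to our substitute for negative correlation.

**Lemma 4.** *The action $V=\mathrm{Walk}(x,\theta)$ has mean $x$. For every $k\in[d]$ there is a set $E$ with $x(E)\le2\theta\rho(k)$ such that, for all $N\subseteq[d]$,*

$$x(N\setminus E)\ge\frac{2\theta\rho(k)}k\quad\Longrightarrow\quad\mathbb P[V\cap N\ne\emptyset]\ge\frac\theta9 .$$

Face-IX combines this sampler with entropic regularization [3, 12] and IX estimates [11]. The observation probabilities of the walk have no closed form. In the spirit of resampling [16], we draw a pool of actions and play one of them. Given the pool, the observation probabilities are known exactly.

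Let $\Psi(x)=\sum_i(x_i\log x_i-x_i)$ and $\hat L_t=\sum_{s\le t}\hat\ell_s$.

**Algorithm 2: Face-IX**, with input $\delta\in(0,1)$. Set $W_0=m$. For $t=1,2,\dots$:

1. Let $\gamma_t$ be the largest power of two not exceeding $\sqrt{m/W_{t-1}}$.
2. Let $x_t$ minimize $\langle x,\hat L_{t-1}\rangle+\Psi(x)/\gamma_t$ over $P$. Compute $y_t\in P$ with $\|y_t-x_t\|_1\le\gamma_t$.
3. Draw a pool of $M_t=\lceil8\log(8dt^2/\delta)/\gamma_t\rceil$ independent copies of $\mathrm{Sample}(y_t,\gamma_t)$. Play a uniformly random member $V_t$.
4. After seeing $G_t$, let $o_{t,i}$ be the fraction of the pool that would have revealed $\ell_{t,i}$.
5. Set
$$\hat\ell_{t,i}=\frac{\ell_{t,i}O_{t,i}}{o_{t,i}+\gamma_t},\qquad Q_t=m+\sum_{i=1}^d\frac{y_{t,i}}{o_{t,i}+\gamma_t},\qquad W_t=W_{t-1}+Q_t .$$

### 2.2 Performance guarantees for Face-IX

**Theorem 1.** *There is a universal constant $C$ such that, for every action set, adversary and horizon $T$, with probability at least $1-\delta$,*

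$$R_T\le C\log(2dT)\log\frac{2dT}{\delta}\,\sqrt{m\sum_{t=1}^T\rho(\alpha_t)} .$$

*Given a linear optimization oracle for $\mathcal S$, round $t$ takes expected time polynomial in $d$, $t$, $\log(1/\delta)$ and the bit length of the losses.*

*Proof sketch.* The bias and the variance of the estimates cost $O(\gamma_tQ_t)$ in round $t$. The regularizer and the deviations of the estimates cost $\tilde O(m/\gamma_{T+1})$ in total. Our choice of $\gamma_t$ balances these terms at $\tilde O(\sqrt{mW_T})$, and Lemma 1 gives $Q_t=\tilde O(\rho(\alpha_t))$. Appendix B contains the full proof. ∎

Taking $\delta=1/(2T)$ gives the same rate in expectation.

## 3 Matching and routing problems with side observations

We now evaluate the profile of the classical action sets and show that the resulting rates are optimal.

### 3.1 Face profiles by counting tight constraints

**Lemma 5.** *For all $k\ge0$:*

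- *$\rho(k)\le k+2m$ for the common bases of two matroids of rank $m$;*
- *$\rho(k)\le k+4m$ for the perfect matchings of any graph with $2m$ nodes;*
- *$\rho(k)\le k+\nu$ for the source–sink paths of an acyclic network with $\nu$ nodes.*

The proof, in Appendix E, uses standard uncrossing results. The first case includes arborescences and assignments of $m$ readers to distinct feeds.

**Corollary 1.** *For perfect matchings and for common bases of two matroids, with probability at least $1-\delta$, Face-IX satisfies*

$$R_T=\tilde O\Big(m\sqrt T+\sqrt{m\textstyle\sum_{t=1}^T\alpha_t}\Big).$$

### 3.2 Optimality of Face-IX

Let $R^*_T(\mathcal S,\alpha)$ be the minimax expected regret for the worst graph of independence number at most $\alpha$, when that graph is fixed and known and the adversary is oblivious. Lower bounds on $R_T^*$ apply to the harder protocol of Section 2 as well.

**Theorem 2.** *Suppose that all actions have $m$ components and that $\rho(k)\le k+\kappa m$ for all $k\ge0$. Suppose that some $x\in P$ has all coordinates at most $\min\{1/2,m/\alpha\}$. Then, for $T\ge\alpha/m$,*

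$$R^*_T(\mathcal S,\alpha)\ge c_\kappa\big(m\sqrt T+\sqrt{m\alpha T}\big),$$

*where $c_\kappa>0$ depends only on $\kappa$.*

*Proof sketch.* A small face profile forces the maximum-entropy law with mean $x$ to be within $O(m)$ nats of a product law. Consequently, some action contains $\Omega(m)$ elements of a set drawn independently with probabilities $x_i$. We give this set slightly lower losses and hide it among at most $\alpha$ components that do not observe one another. Appendix C contains the full proof. ∎

Call an instance *regular* if $d\ge2m$ and $(m/d,\dots,m/d)\in P$. Examples are assignments of $m$ readers to $n\ge\max\{m,2\}$ feeds, and perfect matchings in complete graphs or regular bipartite graphs of degree at least two. For every regular instance of the two problems in Corollary 1, every $\alpha\in[d]$ and every $T\ge\alpha/m$, the minimax regret is therefore

$$\tilde\Theta\big(m\sqrt T+\sqrt{m\alpha T}\big),$$

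whether or not the graphs are known in advance.

Routing behaves differently. Consider a source and a sink separated by $m-1\ge2$ layers of $n\ge2$ nodes, with all edges between consecutive layers.

**Theorem 3.** *For the paths of this network, every $\alpha\in[d]$ and every $T\ge m^2n^3$,*

$$R^*_T(\mathcal S,\alpha)=\tilde\Theta\Big(m\sqrt{\min\{\alpha,n\}\,T}+\sqrt{m\alpha T}\Big),$$

*and Face-IX attains this rate.*

The rate grows with $\alpha$ up to $\alpha=n$, stays flat until $\alpha=mn$, and then grows again.

Finally, no better guarantee can be stated in terms of $m$ and the order of magnitude of the profile.

**Theorem 4.** *Let $\mathcal S$ be any action set, with profile $\rho$, and let $\alpha\in[d]$. There is an action set $\mathcal S'$, with actions of size at most $m$ and profile at most $4\rho$ everywhere, such that $R^*_T(\mathcal S',\alpha)\ge c\sqrt{m\rho(\alpha)T}$ for all $T\ge\alpha$. Here $c>0$ is universal.*

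Theorems 3 and 4 are proved in Appendix D.

**Conclusion.** Side observations of independence number $\alpha$ replace the dimension $d$ in the semi-bandit bound by the largest support of a face of dimension at most $\alpha$. One oracle-efficient algorithm achieves this on every action set without seeing the graphs beforehand. This determines the minimax regret, up to logarithms, for regular matching and matroid intersection problems and for layered routing. We do not claim that the bound is tight for every individual action set. The implementation uses the ellipsoid method and semidefinite programming, and a faster sampler would be needed in practice.

## A Proof of Lemma 1

We first check that the walk is well defined. The following is a version of a lemma of [6]; see also [5, Theorem 2.5].

**Lemma 6.** *For every subspace $L\subseteq\mathbb R^A$ of dimension $n\ge1$, there is a matrix $\Sigma\succeq0$ of trace one, with range in $L$, such that $\Sigma\preceq(|A|/n)\operatorname{diag}(\Sigma)$.*

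*Proof.* Put $\beta=|A|/n$. Let $M$ range over positive semidefinite matrices of trace one, and let $\Sigma$ range over those with range in $L$. By the minimax theorem,

$$\min_\Sigma\lambda_{\max}(\Sigma-\beta\operatorname{diag}\Sigma)=\max_M\min_\Sigma\langle M-\beta\operatorname{diag}M,\Sigma\rangle .$$

By continuity, it suffices to show that the inner minimum is nonpositive when $M\succ0$. Let $D=\operatorname{diag}M$. The matrix $D^{-1/2}MD^{-1/2}$ is positive definite with trace $|A|$. Hence some vector $z$ of an orthonormal basis of $D^{1/2}L$ gives its quadratic form a value of at most $\beta$. The vector $u=D^{-1/2}z\in L$ then satisfies $u^{\mathsf T}Mu\le\beta\,u^{\mathsf T}Du$. Take $\Sigma=uu^{\mathsf T}/\|u\|_2^2$. ∎

An active coordinate of $Y$ is fractional, so it is not constant on $F$. Thus $n\ge1$. Decomposing the matrix of Lemma 6 and lifting its factors to $U(F)$ gives vectors that satisfy (1). We fix a deterministic rule for choosing them.

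The point $Y$ lies in the relative interior of $F$ and its active coordinates are below $\theta$, so $0<a_j,b_j<\infty$. Each step lowers $\dim F$ or shrinks $A$. There are therefore at most $2d$ steps.

**Proof of Lemma 3.** Suppose that a linear map $\pi$ sends $U(F)$ onto $\mathbb R^j$. We claim that some face $F'\subseteq F$ of dimension at most $j$ has $\pi(U(F'))=\mathbb R^j$. Indeed, for each $z\in\pi(F)$, a vertex of $F\cap\pi^{-1}(z)$ lies on a face of $F$ of dimension at most $j$. The images of these finitely many faces therefore cover the $j$-dimensional set $\pi(F)$, and one of the images has dimension $j$.

Start with the subspace $L=\{0\}$. While $L\ne U(F)_A$, put $j=\min\{k,n-\dim L\}$ and choose a linear surjection $U(F)_A\to\mathbb R^j$ that vanishes on $L$. Apply the claim to its composition with $u\mapsto u_A$, and replace $L$ by $L+U(F')_A$. This raises $\dim L$ by $j$.

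After $\lceil n/k\rceil$ steps, we have faces of dimension at most $k$ whose restricted direction spaces span $U(F)_A$. Each $i\in A$ is nonconstant on one of these faces and so belongs to its support. This proves the first statement. If $|A|>\rho(k)$, then $n>k$, and $\lceil n/k\rceil\le2n/k$ gives the second. ∎

**Proof of Lemma 4.** Every step has mean zero. Thus $Y$, followed by $V$, is a martingale and $\mathbb EV=x$. The conditional covariance of a step is a positive multiple of $\sum_ju_ju_j^{\mathsf T}$, so its restriction to $A$ satisfies (1).

Put $\lambda=2\rho(k)/k$. A $k$-dimensional face has support at least $k$, and $\rho(k)=d$ if $k>\dim P$. Hence $\lambda\ge2$.

Let $A_0$ be the initial active set, and let $\sigma$ be the first time at which $|A|\le\rho(k)$. For $i\in A_0$, let $X_i$ be the value of $Y_i$ when $i$ leaves $A$ or at time $\sigma$, whichever comes first. Then $X_i\in[0,\theta]$ and $\mathbb EX_i=x_i$, so $\operatorname{Var}X_i\le\theta x_i\le\theta^2$.

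Before time $\sigma$, Lemma 3 gives $|A|/n\le\lambda$. For $N\subseteq A_0$, apply (1) at each such step to the indicator vector of $N\cap A$. Since martingale increments are orthogonal, summing over the steps gives

$$\operatorname{Var}X(N)\le\lambda\sum_{i\in N}\operatorname{Var}X_i+\frac1d\sum_{i\in A_0}\operatorname{Var}X_i\le\lambda\theta\,x(N)+\theta^2.\tag{2}$$

Define the random set $H=\{i\in A_0:X_i=\theta\}$ and the deterministic set

$$E=\{i\in A_0:\theta\,\mathbb P[i\in H]<x_i/2\}.$$

Let $A_\sigma$ be the active set at time $\sigma$. Since $X_i=0$ outside $H\cup A_\sigma$, we have $x_i\le\theta\,\mathbb P[i\in H]+\theta\,\mathbb P[i\in A_\sigma]$. Every $i\in E$ therefore has $x_i\le2\theta\,\mathbb P[i\in A_\sigma]$. Summing gives $x(E)\le2\theta\rho(k)$.

Now let $x(N\setminus E)\ge\lambda\theta$. If some $j\in N$ has $x_j\ge\theta$, the conclusion is immediate. Otherwise, replace $N$ by $(N\cap A_0)\setminus E$, which still has mass at least $\lambda\theta\ge2\theta$. The variable $Z=\theta|H\cap N|$ satisfies $\mathbb EZ\ge x(N)/2$. By (2),

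$$\mathbb EZ^2\le\mathbb E\big[X(N)^2\big]\le x(N)^2+\lambda\theta\,x(N)+\theta^2\le\tfrac94\,x(N)^2 .$$

The Cauchy–Schwarz inequality gives $\mathbb P[H\cap N\neq\emptyset]\ge1/9$. On this event, consider the first time at which an active $j\in N$ reaches $\theta$. By optional stopping, the conditional probability that $j\in V$ is then $\theta$. Hence $\mathbb P[V\cap N\ne\emptyset]\ge\theta/9$. ∎

**Proof of Lemma 1.** Fix a graph and a level $\theta$. Apply Lemma 4 with $k=\alpha$, and put $\tau=2\theta\rho(\alpha)/\alpha$. Let $B_\theta$ be the set of $i$ for which $\mathrm{Walk}(x,\theta)$ meets $N_i$ with probability less than $\theta/9$. Every $i\in B_\theta$ has $x(N_i\setminus E)<\tau$.

We bound $x(B_\theta)$ by a weighted Turán-type argument, in the spirit of [1]. Let $N_i^+$ consist of $i$ and its out-neighbors. For every $R\subseteq B_\theta\setminus E$ of positive mass,

$$\sum_{i\in R}x_i\,x(N_i^+\cap R)=\sum_{i\in R}x_i\,x(N_i\cap R)\le\tau\,x(R).$$

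Thus some $i\in R$ has $x(N_i^+\cap R)\le\tau$. Select it and delete $N_i\cup N_i^+$ from $R$, which removes mass at most $2\tau$. Start with $R=B_\theta\setminus E$ and repeat until no mass remains. The selected nodes form an independent set, so

$$x(B_\theta)\le x(E)+2\alpha\tau\le6\theta\rho(\alpha).$$

Let $o_i=\mathbb P[V\cap N_i\ne\emptyset]$ for $V=\mathrm{Sample}(x,\gamma)$. Each of the $J$ levels is used with probability $1/J$, so $o_i<\theta/(9J)$ implies $i\in B_\theta$. We split the sum in Lemma 1 as follows.

- Components with $o_i\ge1/(9J)$ contribute at most $9Jm\le9J\rho(\alpha)$.
- For each of the $J-1$ levels $\theta>\gamma$, components with $\theta/(18J)\le o_i<\theta/(9J)$ contribute at most $108J\rho(\alpha)$.
- Components with $o_i<\gamma/(9J)$ contribute at most $x(B_\gamma)/\gamma\le6\rho(\alpha)$.

The total is at most $108J^2\rho(\alpha)$. ∎

## B Full proof of Theorem 1

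Put $J=\lceil2+\frac12\log_2(dT)\rceil$ and $\Lambda=\log(4dJ/\delta)$.

**The pools.** Let $\bar o_{t,i}$ be the probability that $\mathrm{Sample}(y_t,\gamma_t)$ reveals $i$ in $G_t$. The graph is chosen before the pool is drawn. If $\bar o_{t,i}>\gamma_t$, Chernoff's bound gives $o_{t,i}\ge\bar o_{t,i}/2$ except with probability $e^{-M_t\gamma_t/8}\le\delta/(8dt^2)$. Hence, with probability at least $1-\delta/4$,

$$o_{t,i}+\gamma_t\ge(\bar o_{t,i}+\gamma_t)/2\qquad\text{for all }t\text{ and }i.$$

On this event, $\bar o_{t,i}\ge y_{t,i}$ implies $Q_t\le3d$ and $W_T\le4dT$. Thus $\gamma_1,\dots,\gamma_{T+1}$ all belong to $\mathcal G=\{1,\frac12,\dots,2^{1-J}\}$. Lemma 1 gives $Q_t\le m+216J^2\rho(\alpha_t)$, and so

$$W_T\le218J^2\sum_{t=1}^T\rho(\alpha_t).\tag{3}$$

**The potential.** The function $\tilde\Psi=\Psi+m\log(ed)$ takes values in $[0,m\log(ed)]$ on $P$. Let $D_\Psi$ be its Bregman divergence, and define

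$$\Gamma_t=\min_{x\in P}\Big\{\langle x,\hat L_{t-1}\rangle+\frac{\tilde\Psi(x)}{\gamma_t}\Big\},\qquad Z_t=\sum_ix_{t,i}\frac{1-e^{-\gamma_t\hat\ell_{t,i}}}{\gamma_t}.$$

All coordinates of $x_t$ are positive. First-order optimality gives, for every $x\in P$,

$$\langle x,\hat L_t\rangle+\frac{\tilde\Psi(x)}{\gamma_t}\ge\Gamma_t+\langle x,\hat\ell_t\rangle+\frac{D_\Psi(x,x_t)}{\gamma_t}\ge\Gamma_t+Z_t,$$

where the last step minimizes over the nonnegative orthant. Since $\gamma_{t+1}\le\gamma_t$, we get $\Gamma_{t+1}\ge\Gamma_t+Z_t$. As $\Gamma_1\ge0$, every $v\in\mathcal S$ satisfies

$$\sum_{t=1}^TZ_t-\langle v,\hat L_T\rangle\le\frac{m\log(ed)}{\gamma_{T+1}}.\tag{4}$$

**Bias and variance.** Let $\mathbb E_t$ condition on the past, on $\ell_t$ and $G_t$, and on the pool of round $t$. Then $\mathbb E_tO_{t,i}=o_{t,i}$, so

$$\mathbb E_t\hat\ell_{t,i}\ge\ell_{t,i}-\frac{\gamma_t}{o_{t,i}+\gamma_t},\qquad\mathbb E_t\hat\ell_{t,i}^{\,2}\le\frac1{o_{t,i}+\gamma_t}.$$

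Also $\sum_ix_{t,i}/(o_{t,i}+\gamma_t)\le Q_t$, because $\|x_t-y_t\|_1\le\gamma_t$ and $m\ge1$. Using $z-z^2/2\le1-e^{-z}\le z$ for $z\ge0$, the bound $Z_t\ge0$ and the Cauchy–Schwarz inequality, we obtain

$$\langle y_t,\ell_t\rangle-\mathbb E_tZ_t\le\min\{m,3\gamma_tQ_t\},\qquad\mathbb E_tZ_t^2\le mQ_t .$$

In rounds with $Q_t\le W_{t-1}$ we have $\gamma_tQ_t\le\sqrt{2m}\,Q_t/\sqrt{W_t}$. These terms sum to at most $2\sqrt{2mW_T}$. Every other round at least doubles $W$, so those rounds cost at most $m\log_2(W_T/m)\le2\sqrt{mW_T}$. Therefore

$$\sum_{t=1}^T\big(\langle y_t,\ell_t\rangle-\mathbb E_tZ_t\big)\le11\sqrt{mW_T}.\tag{5}$$

**Deviations.** Fix $g\in\mathcal G$. As $Z_t\ge0$, we have $\mathbb E_te^{a(\mathbb E_tZ_t-Z_t)}\le e^{a^2mQ_t/2}$ for $a>0$. Take $a=g/m$ and apply Markov's inequality to the resulting supermartingale. Except with probability $e^{-\Lambda}$,

$$\sum_{t=1}^T(\mathbb E_tZ_t-Z_t)\le\frac{gW_T}2+\frac{m\Lambda}g.\tag{6}$$

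The next step follows Neu [15]. If $g\le\gamma_t$ and $o_{t,i}>0$, the inequality $e^z\le1/(1-z)$ for $z<1$ gives

$$\mathbb E_te^{g\hat\ell_{t,i}}\le1+\frac{o_{t,i}\,g\ell_{t,i}}{o_{t,i}+\gamma_t-g\ell_{t,i}}\le e^{g\ell_{t,i}}.$$

The final bound also holds when $o_{t,i}=0$. So, for each $i$, except with probability $e^{-\Lambda}$,

$$\sum_{t=1}^T\mathbf 1\{\gamma_t\ge g\}(\hat\ell_{t,i}-\ell_{t,i})\le\frac\Lambda g.\tag{7}$$

With probability at least $1-\delta/2$, both (6) and (7) hold for all $g\in\mathcal G$ and all $i$.

Given only the past and the adversary's choices, $V_t$ has mean $y_t$. By the Hoeffding–Azuma inequality, except with probability $\delta/4$,

$$\sum_{t=1}^T\langle V_t-y_t,\ell_t\rangle\le m\sqrt{T\Lambda}\le\sqrt{\Lambda mW_T}.\tag{8}$$

Take $g=\gamma_{T+1}$, for which $gW_T\le\sqrt{mW_T}$ and $m/g\le2\sqrt{mW_T}$. Add (4), (5), (6), (8), and the inequalities (7) for $i\in v$. This gives $R_T\le19\Lambda\sqrt{mW_T}$, and (3) proves the regret bound.

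**Running time.** The function $\gamma_t\langle x,\hat L_{t-1}\rangle+\Psi(x)$ is $(1/m)$-strongly convex on $P$ in the $\ell_1$ norm. It therefore suffices to minimize it within $\gamma_t^2/(2m)$. Replacing $\Psi(x)$ by $\Psi(x+\xi\mathbf 1)$ changes it by $O(d\xi\log(1/\xi))$ and makes it $(1/\xi)$-smooth. With an inverse-polynomial $\xi$, the Frank–Wolfe method [10] finds a suitable rational $y_t\in P$ in $\mathrm{poly}(d,1/\gamma_t)$ oracle calls. We always have $Q_t\le m+m/\gamma_t\le3\sqrt{mW_{t-1}}$, which implies $1/\gamma_t=O(t)$. This also bounds the pool size.

For the walk we use the following consequences of the equivalence of optimization and separation [9, Chapter 6]. Given either oracle for a rational polytope, one can in polynomial time find its affine hull, intersect it with a line, and write any of its points as a convex combination of vertices. These operations give $a_j$, $b_j$ and the final action. They also give $U(F)$, which is the linear hull of $(P-Y)\cap(Y-P)$.

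Condition (1) asks for a solution of the semidefinite program in Lemma 6 to inverse-polynomial accuracy. The slack allows us to round its factors to rational vectors of $U(F)_A$. Since $U(F)$ is spanned by differences of binary vectors, its reduced echelon basis and the vectors $u_j$ have $\mathrm{poly}(d)$ bits, independently of $Y$.

Each step ends on a facet hyperplane of $P$ or on a hyperplane $Y_i=\theta$. It therefore multiplies the common denominator of $Y$ by an integer with $\mathrm{poly}(d,\log(1/\theta))$ bits. Bit lengths stay polynomial over the at most $2d$ steps. All probabilities are rational and can be sampled exactly in expected polynomial time. ∎

## C Full proof of Theorem 2

We begin with two constructions. The second uses the change-of-measure method of [4], together with the bound $\mathrm{KL}(\mathrm{Ber}(\frac12)\,\|\,\mathrm{Ber}(\frac12-\varepsilon))\le4\varepsilon^2$ for $\varepsilon\le\frac14$.

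**Lemma 7.** *Suppose that all actions have $m$ components.*

*(a) If two actions are at Hamming distance $D$, then $R_T^*(\mathcal S,\alpha)\ge D\sqrt T/6$ for all $\alpha\ge1$.*

*(b) Let $c\in(0,1]$ and $T\ge K\ge8/c$. Let $B\subseteq[d]$ satisfy $|B|\le\min\{\alpha,Km/c\}$, and let $H$ contain each element of $B$ independently with probability $1/K$. If $\mathbb E\max_{v\in\mathcal S}|v\cap H|\ge cm$, then $R_T^*(\mathcal S,\alpha)\ge c^{5/2}m\sqrt{KT}/16$.*

*Proof.* (a) Call the actions $u$ and $v$, use the complete graph, and draw independent uniform signs $\xi_t$. Give loss $(1+\xi_t)/2$ to $u\setminus v$, loss $(1-\xi_t)/2$ to $v\setminus u$, and loss $1/2$ to the other components. Every learner has expected loss $mT/2$. The better of $u$ and $v$ has loss $mT/2-(D/4)|\sum_t\xi_t|$, and $\mathbb E|\sum_t\xi_t|\ge\sqrt{T/2}$.

(b) Let each component in $B$ be revealed only by itself, and let the remaining components be revealed by every component. This graph has independence number $|B|$. Draw $H$ once. Losses in $B$ are independent Bernoulli variables with mean $\frac12-\varepsilon\mathbf 1\{i\in H\}$, where $\varepsilon=\frac18c^{3/2}\sqrt{K/T}$. All other losses equal $\frac12$.

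Let $n_i$ count the rounds in which $i$ is played, and put $\bar n_i=\mathbb E[n_i\mid i\notin H]$. Then $\bar n_i\le2\,\mathbb En_i$, so $\sum_{i\in B}\bar n_i\le2mT$. Condition on $H\setminus\{i\}$ and apply the chain rule and Pinsker's inequality. Averaging with Jensen's inequality gives

$$\mathbb E[n_i\mid i\in H]\le\bar n_i+T\varepsilon\sqrt{2\bar n_i}.$$

By the Cauchy–Schwarz inequality,

$$\mathbb E\sum_{i\in H}n_i\le\frac{2mT+2T\varepsilon\sqrt{|B|mT}}K\le mT\Big(\frac2K+2\varepsilon\sqrt{\frac T{cK}}\Big)\le\frac{cmT}2 .$$

The expected regret is therefore at least $\varepsilon cmT/2$. ∎

Next we need an entropy bound. Bounds of this kind are known for matroid intersection [2] and, recently, for perfect matchings [17]. We take from the latter the idea of relating entropy to face dimension, and we include a proof of the form we use.

Let $h(x)$ be the largest entropy of a random action with mean $x$, and let $\Phi(x)=\sum_ix_i\log(1/x_i)$.

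**Lemma 8.** *If all actions have $m$ components and $\rho(k)\le k+\kappa m$ for all $k\ge0$, then $h(x)\ge\Phi(x)-m\log(e\kappa)$ on $P$.*

*Proof.* The function $h$ is continuous on $P$. On the relative interior of a face $F$ it is smooth, with Hessian $-C^{-1}$ on $U(F)$, where $C$ is the covariance of the maximum-entropy law. This is the usual duality for exponential families [19, Chapter 3].

Note that $\kappa\ge1$, since $\rho(0)=m$. The function $\varphi(t)=\int_0^t(1-\kappa e^{-z/m})_+\,dz$ is convex and satisfies $\varphi(t)\ge t-m\log(e\kappa)$. Let $y$ maximize $\varphi\circ\Phi-h$ over $P$, and put $a=\varphi'(\Phi(y))$. By convexity, $y$ also maximizes $a\Phi-h$.

Suppose that the smallest face $F$ containing $y$ has dimension $n\ge1$ and support size $s$. The second-order condition at $y$ says that $C^{-1}\preceq a\operatorname{diag}(1/y_i)$ as quadratic forms on $U(F)$. Taking the trace against $C$ gives

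$$n\le a\sum_{i\in\operatorname{supp}F}\frac{y_i(1-y_i)}{y_i}=a(s-m).$$

On the other hand, $\Phi(y)\le m\log(s/m)$ and $s\le n+\kappa m$, so $a\le(1-\kappa m/s)_+\le n/s$. This is a contradiction. Hence $y$ is a vertex, where $\varphi\circ\Phi-h$ vanishes. It follows that $h\ge\varphi\circ\Phi$ on $P$. ∎

**Proof of Theorem 2.** Two independent actions with mean $x$ have expected Hamming distance $2\sum_ix_i(1-x_i)\ge m$. Lemma 7(a) thus gives $R_T^*\ge m\sqrt T/6$. Put $c=1/(8e^2\kappa)$ and $K=\lfloor c\alpha/m\rfloor$. If $K<8/c$, then $\alpha=O_\kappa(m)$ and we are done. Assume from now on that $K\ge8/c$.

Draw an action from the maximum-entropy law with mean $x$, and list its components in uniformly random order as $e_1,\dots,e_m$. Each $e_a$ has law $x/m$. By Lemma 8, the relative entropy of this sequence with respect to $(x/m)^{\otimes m}$ is

$$\Phi(x)+m\log m-h(x)-\log m!\le m\log(e^2\kappa).$$

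Generate pairs $(e_a,f_a)$ in turn, each by a maximal coupling of the conditional law of $e_a$ with $x/m$. Then the $f_a$ are independent with law $x/m$. By the Bretagnolle–Huber inequality, a maximal coupling of two laws at relative entropy $z$ agrees with probability at least $e^{-z}/2$. The chain rule and Jensen's inequality give

$$\mathbb E\max_{v\in\mathcal S}|v\cap\{f_1,\dots,f_m\}|\ge\sum_{a=1}^m\mathbb P[e_a=f_a]\ge\frac m{2e^2\kappa}=4cm .$$

A Poisson variable with mean $m$ is at least $m$ with probability at least $1/2$. The set formed by that many independent draws from $x/m$ contains each $i$ independently, with probability $1-e^{-x_i}\le x_i$. By monotonicity, a set $H$ containing each $i$ independently with probability $x_i$ satisfies $\mathbb E\max_v|v\cap H|\ge2cm$.

Generate $H$ in two stages. First let $B$ contain each $i$ independently with probability $Kx_i\le1$. Then keep each element of $B$ with probability $1/K$. By Markov's inequality, the event $|B|>Km/c$ has probability at most $c$, so it contributes at most $cm$ to the expectation. Hence some fixed $B$ with $|B|\le Km/c\le\alpha$ meets the hypothesis of Lemma 7(b). Since $T\ge K\ge c\alpha/(2m)$, the theorem follows. ∎

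## D Proofs of Theorems 3 and 4

**Proof of Theorem 3.** The network has at most $mn$ nodes, so $\rho(\alpha)\le\min\{2m\alpha,mn+\alpha\}$. Theorem 1 gives the upper bound. Lemma 7(a) gives the lower bound $m\sqrt T/3$, which covers the first term when $\alpha=1$.

*The first term.* Let $K=\min\{\alpha,n\}\ge2$. We embed a $K$-armed bandit with losses of scale $m$, as in [20]. Choose $K$ internally node-disjoint paths. In the observation graph, the edges of each chosen path form a clique, and every other network edge is revealed by all components. The independence number is $K$.

All edges of a chosen path share one Bernoulli loss, and all other edges have loss $1$. In environment $0$, all Bernoulli means are $\frac12$. In environment $j$, the mean on path $j$ is lowered by $\varepsilon=\frac18\sqrt{K/T}\le1/(2m)$. Let $n_j$ count the plays of path $j$, and let $n_*$ count the plays of paths that were not chosen. Such a path contains an edge of loss $1$, so in every environment its expected loss exceeds the optimum by at least $\frac12$.

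If $\mathbb E_0n_*\ge T/K$, the regret in environment $0$ is at least $T/(2K)\ge m\sqrt{KT}/2$. Otherwise, take $j$ with $\mathbb E_0n_j\le T/K$. The loss of path $j$ is observed at most $n_j+n_*$ times, so the relative entropy between environments $0$ and $j$ is at most $8\varepsilon^2T/K=1/8$. Pinsker's inequality gives $\mathbb E_jn_j\le3T/4$. The regret in environment $j$ is then at least $\varepsilon mT/4=m\sqrt{KT}/32$.

*The second term.* We may assume $\alpha\ge64m$, since otherwise this term is $O(m\sqrt T)$. Now put $K=\lfloor\alpha/m\rfloor\le n^2$. Let $B$ consist of $K$ edges from each of the edge layers $2,4,\dots,2p$, where $p=\lfloor(m-1)/2\rfloor\ge m/4$. Any choice of one edge from each of these layers extends to a path. Hence $\mathbb E\max_v|v\cap H|\ge p(1-1/e)\ge m/8$, and Lemma 7(b) applies with $c=1/8$. ∎

**Proof of Theorem 4.** Put $s=\rho(\alpha)$, so that $\alpha\le s\le(\alpha+1)m$. If $s\le32m$, let $\mathcal S'$ consist of two disjoint actions of size $m$ and use Lemma 7(a).

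Otherwise, put

$$K=\lfloor s/(2m)\rfloor\in[16,\alpha],\qquad p=\min\{m,\lfloor\alpha/K\rfloor\},\qquad b=\lfloor m/p\rfloor .$$

Take $p$ groups of $K$ disjoint blocks, each block having $b$ components. An action of $\mathcal S'$ selects one block from each group. Let the components of a block share their loss and form a clique. Treating blocks as single components, Lemma 7(b) applies with $c=1/2$ and with all $pK\le\alpha$ blocks in $B$. The regret is therefore $\Omega(bp\sqrt{KT})=\Omega(\sqrt{msT})$.

The polytope of $\mathcal S'$ is a product of simplices, so its profile satisfies $\rho'(k)\le m+b\min\{k,\alpha\}$. Moreover, $b\le\max\{1,2Km/\alpha\}\le s/\alpha$. For $1\le k\le\alpha$, apply Lemma 3 to the nonconstant components of a face attaining $\rho(\alpha)$. This gives

$$s\le m+\lceil\alpha/k\rceil\rho(k)\le3\alpha\rho(k)/k .$$

For $k>\alpha$ we have $s\le\rho(k)$. Thus $\rho'(k)\le m+3\rho(k)\le4\rho(k)$ for all $k$. ∎

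## E Proofs of Lemmas 2 and 5

**Proof of Lemma 2.** For the upper bound, intersect $P$ with the hyperplanes $y(C)=x(C)$, one for each clique $C$. Write $x=\mathbb EY$, where $Y$ is a random vertex of the intersection. Then $Y$ lies on a face of $P$ of dimension at most $\alpha$. Draw $V$ with conditional mean $Y$, and let $s_C$ count the nonzero coordinates of $Y$ in $C$. If $x(C)>0$, then

$$\mathbb P[V\cap C\ne\emptyset]\ge\mathbb E\max_{i\in C}Y_i\ge\mathbb E\frac{x(C)}{s_C}\ge\frac{x(C)}{\mathbb Es_C}.$$

The sum in the lemma is therefore at most $\mathbb E\sum_Cs_C\le\rho(\alpha)$.

For the lower bound, take a chain of faces $F_0\subset\dots\subset F_k$ with $\dim F_j=j$, $k\le\alpha-1$ and $|\operatorname{supp}F_k|=\rho(\alpha-1)$. Put $F_{-1}=\emptyset$. Use the cliques $C_j=\operatorname{supp}F_j\setminus\operatorname{supp}F_{j-1}$, and attach the components outside $\operatorname{supp}F_k$ to any one of them.

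For $j\ge1$, each coordinate in $C_j$ is a nonzero affine function on $F_j$ that vanishes on the facet $F_{j-1}$. Hence every action in $F_j\setminus F_{j-1}$ contains all of $C_j$. This also holds for $j=0$.

Choose such an action $v_j$ for each $j$, and let $x$ be their convex combination with weights proportional to $\varepsilon^j$. Any $V$ with mean $x$ has $\mathbb P[V\notin F_j]=O(\varepsilon^{j+1})$, by Markov's inequality applied to an affine function that exposes $F_j$. For $i\in C_j$ we therefore have $\mathbb P[V\cap N_i\ne\emptyset]\le x_i+O(\varepsilon^{j+1})$ and $x_i=\Omega(\varepsilon^j)$. As $\varepsilon\to0$, each of the $\rho(\alpha-1)$ terms of the sum tends to one, uniformly over the law of $V$. ∎

**Proof of Lemma 5.** Let $y$ lie in the relative interior of a face $F$, and let $E=\operatorname{supp}F$. Given a linear description of $P$, the affine hull of $F$ is cut out of $\mathbb R^E$ by the constraints that are tight at $y$. Thus $|E|-\dim F$ is the rank of these constraints restricted to $E$.

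For common bases, $P$ is the intersection of the two base polytopes. In each matroid, the indicators of the tight subsets of $E$ are spanned by those of a maximal chain of tight sets [13, Chapter 5]. The nonempty members of such a chain have distinct masses in $\{1,\dots,m\}$. The total rank is therefore at most $2m$.

For perfect matchings, $P$ is described by nonnegativity, the degree equations and Edmonds' odd-cut inequalities. On $E$, the cuts of a maximal laminar family of tight odd sets span the cuts of all tight odd sets, including singletons [18]. A laminar family on $2m$ nodes has fewer than $4m$ members.

For paths, $P$ is the unit-flow polytope. It is described by nonnegativity and $\nu$ conservation equations. ∎
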